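\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dz}{\mathsf{D^z}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Privacy Amplification by Iteration for ADMM with Arbitrary Constraints:\\ The Exact Role of the Penalty Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
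In noisy gradient ADMM, each user masks its update with Gaussian noise, while the dual variable is never masked. Chan, Xie and Zhao showed that later iterations amplify the privacy of earlier users, once the constraint matrix has been reduced to full row rank. That reduction undoes the splitting for tall matrices, such as those of graph-based regularizers.

We show that for general constraints, amplification is governed by the schedule of the penalty parameter. With a constant penalty there is no amplification in the worst case. With a penalty inversely proportional to the number of remaining iterations, the last primal iterate has the amplification rate of noisy stochastic gradient descent, for every constraint matrix and every convex regularizer. In a scaling limit, we determine the worst-case privacy loss of every smooth schedule, including the leading constant. It equals the loss of a Gaussian mechanism whose variance $Z$ solves $-Z'=\min\{\sigma^2,\ Z\cdot(\log(\beta/\eta))'\}$, where $\sigma$, $\beta$ and $\eta$ are the noise level, the penalty and the step size.

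The growing penalties are compatible with accuracy. With a Lipschitz regularizer composed with any matrix, the last iterate of one pass of noisy ADMM protects all users equally and attains the optimal rate of private stochastic convex optimization, up to an additive $O(1/T)$ term.
\end{abstract}

\section{Introduction}

The \emph{alternating direction method of multipliers} (ADMM)~\cite{GM76} minimizes $\f(x)+g(y)$ subject to $Ax+By=c$. It updates $x$, $y$ and a dual variable $\lambda$ in turn. In its stochastic gradient form~\cite{OHTG13}, iteration $t$ reads one gradient of a loss $f_t$ that belongs to user $t$. The method has two parameters: a step size $\eta$, and a penalty $\beta$ on constraint violation.

Suppose that every user adds Gaussian noise to its update and only the final model is published. For stochastic gradient descent (SGD), a user is then protected by the sum of its own noise variance and all later ones. This is \emph{privacy amplification by iteration}~\cite{FMTT18}. Chan, Xie and Zhao~\cite{CXZ23} asked whether gradient ADMM has the same property, although its dual variable receives no noise. They proved that after $2T+1$ iterations, the privacy loss of the first user is at most
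\[
\frac1T\cdot\max\Big\{2,\frac{3}{\beta\eta}\Big\}\cdot(1+\beta\eta\|A\|^2)
\]
times its local privacy loss, provided that $A$ has the form $[\,\I\mid A_0\,]$.

Two gaps separate this result from what is known for SGD. The first is the form of $A$. ADMM is typically applied to $\f(x)+g(Ax)$ with a simple $g$ and a tall $A$, such as the edge-vertex incidence matrix of a graph. Gaussian elimination produces the required form, but the $y$-update must then minimize over the range of $A$, which is what the splitting was meant to avoid. The second gap is that the privacy bound of~\cite{CXZ23} concerns the last iterate, whereas its utility bound concerns the average of the iterates.

\head{Our Contribution.} We close both gaps without changing the updates or adding dual noise. We only let the parameters follow a predetermined schedule, and we identify which schedules work. The arguments rest on three observations.
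\begin{itemize}
\item \emph{A growing penalty substitutes for dual noise.} An ADMM iteration is non-expansive in a norm that gives the dual variable the weight $\eta/\beta$. Noise lets a coupling shrink the primal discrepancy between two runs. Raising $\beta/\eta$ shrinks the dual discrepancy, as measured in this norm, at no privacy cost. The two effects should proceed at the same pace.
\item \emph{Primal noise also masks $y$.} The old value of $y$ enters an iteration only through the $x$-update. A shift of the noise can therefore imitate any shift of $y$, whatever the rank of $A$.
\item \emph{The worst instance chooses the weaker effect at every moment.} Two inequality constraints on one variable can move a user's signal into the kernel of $A^\top$, where no noise reaches it, and later move it back almost without loss.
\end{itemize}

\head{Our Informal Statements.} Privacy loss is measured by the zero-concentrated divergence of the last primal iterate $x_T$. The worst case is over all convex programs with $\|A\|\le M$.
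\begin{enumerate}
\item \emph{The rate of SGD for all constraints.} Keep the step size and noise constant, and use the penalty $\beta/\max\{T-t,1\}$ in iteration $t$. Then the privacy loss of user $k$ is at most $(1+3\eta\beta M^2)/(T-k+1)$ times its local loss (Corollary~\ref{cor:power}). For SGD the exact factor is $1/(T-k+1)$. This follows from a bound for arbitrary schedules (Theorem~\ref{th:upper}).
\item \emph{The growth is necessary.} For $0\le p\le1$, the penalty $\beta/\max\{T-t,1\}^p$ gives the first user the factor $\Theta(T^{-p})$ (Theorem~\ref{th:power}).
\item \emph{An exact law.} For smooth schedules with $T^{-2}\ll\eta_t\beta_t\ll1$, the variance that effectively protects a user converges to the solution of
\[
-Z'=\min\big\{\sigma^2,\ Z\cdot(\log(\beta/\eta))'\big\}
\]
(Theorem~\ref{th:law}). The corresponding equation for SGD is $-Z'=\sigma^2$.
\item \emph{Privacy and utility for the same iterate.} For $\f(x)+g(Ax)$ on $\R^n$ with Lipschitz $g$, one pass gives every user privacy loss at most $\epsilon$, and $x_T$ has excess risk $O\big(1/\sqrt T+\sqrt{n/\epsilon}/T+M/T\big)$ (Theorem~\ref{th:utility}). A bound independent of the number of epochs is given in Corollary~\ref{cor:epochs}.
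\end{enumerate}

\head{Limitations.} As in earlier work, intermediate iterates are hidden and all users add their noise honestly. The horizon $T$ is known in advance. We release $x_T$, whereas~\cite{CXZ23} also releases the dual variable. To release the whole state we need one additional Gaussian vector in the last iteration (Remark~\ref{rem:dual}).

\head{Paper Organization.} Section~\ref{sec:related} discusses related work, and Sections~\ref{sec:prelim} and~\ref{sec:coupling} set up the algorithm and the coupling. Section~\ref{sec:upper} proves the privacy bounds, and Section~\ref{sec:law} the matching lower bounds. Section~\ref{sec:utility} treats utility, and Section~\ref{sec:improve} lists what remains open.

\section{More Related Work}\label{sec:related}

\noindent\emph{Private ADMM.} The closest work is~\cite{CXZ23}. We adopt its model and its strategy of working in a norm in which gradient ADMM is non-expansive. Cyffers, Bellet and Basu~\cite{CBB23} obtain amplification for proximal ADMM by perturbing the variable of the underlying fixed-point iteration. Other analyses use composition and subsampling, e.g.~\cite{CL20}. Zhang, Khalili and Liu~\cite{ZKL18} already proposed increasing penalties for private ADMM. In their setting every iterate is public, and a larger penalty lowers the sensitivity of an individual step. Here it makes the noise of later steps useful to earlier users.

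\medskip\noindent\emph{Couplings.} Closing the gap between two runs by gradually shifting the noise is the method of~\cite{FMTT18,BBGG19}, refined in~\cite{AT22,BSA24}. For diffusions it is known as coupling by change of measure~\cite{ATW06}. It has been applied to degenerate noise in~\cite{GW12,ACZ25}, where the unmasked coordinates can be steered through the masked ones. We assume no such controllability, and our two dual trajectories need never meet.

\medskip\noindent\emph{Utility of the Last Iterate.} The optimal rate for private stochastic convex optimization was found in~\cite{BFTT19}. Feldman, Koren and Talwar~\cite{FKT20} attained it in one pass, and we borrow their idea of a schedule that equalizes amplification across users. Our utility proof uses the moving comparison point of Zamani and Glineur~\cite{ZG23}, which Liu and Zhou~\cite{LZ24} adapted to stochastic gradients. Boob and Khalafi~\cite{BK24} prove non-private last-iterate rates for a primal-dual method with extrapolation.

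\section{Preliminaries}\label{sec:prelim}

\head{Convex Program.} We minimize $\f(x)+g(y)$ subject to $Ax+By=c\in\R^m$ and $x\in\X$. Here $\X\subseteq\R^n$ is nonempty, closed and convex, and $g$ is closed, proper and convex. We are given $M>0$ with $\|A\|\le M$. Nothing else is assumed about $A$.

\head{Noisy ADMM.} A \emph{schedule} consists of positive numbers $(\eta_t,\beta_t,\sigma_t)$ for $1\le t\le T$. Starting from $(x_0,y_0,\lambda_0)$ with $x_0\in\X$, iteration $t$ draws an independent $N_t\sim\mathcal N(0,\sigma_t^2\I_n)$ and computes
\begin{align*}
u_t&=x_{t-1}-\eta_t\nabla f_t(x_{t-1})+N_t,\\
x_t&=\arg\min_{x\in\X}\ \tfrac1{2\eta_t}\|x-u_t\|^2-\ip{\lambda_{t-1}}{Ax}+\tfrac{\beta_t}2\|Ax+By_{t-1}-c\|^2,\\
y_t&\in\arg\min_y\ g(y)-\ip{\lambda_{t-1}}{By}+\tfrac{\beta_t}2\|Ax_t+By-c\|^2,\\
\lambda_t&=\lambda_{t-1}-\beta_t(Ax_t+By_t-c).
\end{align*}
We assume that the minimum over $y$ is attained. Each $f_t$ is convex and $1/\eta_t$-smooth on $\R^n$, so that $\varphi_t(x):=x-\eta_t\nabla f_t(x)$ is non-expansive.

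\head{Notation.} Put $v_t:=c-By_t$, and call $(x_t,v_t,\lambda_t)$ the \emph{state}. Define
\[
\kappa_t:=\eta_t\beta_tM^2,\qquad \theta_t:=\eta_t/\beta_t,\qquad
\|(x,v,\lambda)\|_t^2:=\|x\|^2+\eta_t\beta_t\|v\|^2+\theta_t\|\lambda\|^2 .
\]
For $t=0$ these refer to positive numbers $\eta_0,\beta_0$ that the analysis may choose freely. When two runs are compared, the second is primed, and $\delta x:=x-x'$, and so on. We write $a_+:=\max\{a,0\}$.

\head{Optimality Conditions.} With $\widehat\lambda_t:=\lambda_{t-1}-\beta_t(Ax_t-v_{t-1})$, the two minimizations give
\begin{equation}\label{eq:opt}
\ip{x_t-u_t-\eta_tA^\top\widehat\lambda_t}{z-x_t}\ge0\quad\text{for all }z\in\X,
\qquad B^\top\lambda_t\in\partial g(y_t).
\end{equation}
Expanding the squares in the updates gives the following.

\begin{fact}[Dependence of the Updates]\label{fact:dep}
The vector $x_t$ is a function of $u_t+\eta_tA^\top(\beta_tv_{t-1}+\lambda_{t-1})$. The updates of $y$ and $\lambda$ use only $(x_t,\lambda_{t-1})$.
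\end{fact}

The next identity underlies the classical convergence proof of ADMM; see~\cite{HY12}.

\begin{fact}[ADMM Identity]\label{fact:id}
If $\lambda=\lambda^--\beta(a-v)$ and $\widehat\lambda=\lambda^--\beta(a-v^-)$, then
\[
2\ip{\widehat\lambda}{a}-2\ip{\lambda}{v}
=\tfrac1\beta\big(\|\lambda^-\|^2-\|\lambda\|^2\big)+\beta\big(\|v^-\|^2-\|v\|^2\big)-\beta\|a-v^-\|^2 .
\]
\end{fact}
\begin{proof}
With $r=a-v$ and $e=v-v^-$, both sides equal $2\ip\lambda r-2\beta\ip e{v+r}$.
\end{proof}

\section{Zero-Concentrated Privacy via Adaptive Coupling}\label{sec:coupling}

Let $\mathsf D_\alpha(P\|Q):=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$ be the R\'enyi divergence. The zero-concentrated divergence~\cite{BS16} is $\Dz:=\sup_{\alpha>1}\mathsf D_\alpha/\alpha$. It satisfies the data processing inequality and is at least the Kullback--Leibler divergence. Two losses are \emph{neighbors}, written $f\sim_\Delta f'$, if $\|\nabla f-\nabla f'\|\le\Delta$ on $\X$. Publishing $u_k$ would cost user $k$ its \emph{local} privacy loss $\eta_k^2\Delta^2/(2\sigma_k^2)$.

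\begin{definition}[Effective Variance]
Fix a schedule and $M$. The effective variance $V_k$ of user $k$ is the largest number such that
\[
\Dz(x_T\|x_T')\le\frac{\eta_k^2\Delta^2}{2V_k}
\]
holds for every program with $\|A\|\le M$, every common initial state, every $\Delta>0$, and all loss sequences with $f_k\sim_\Delta f'_k$ and $f_t=f'_t$ for $t\ne k$.
\end{definition}

For noisy SGD the analogous quantity is $\sum_{t\ge k}\sigma_t^2$~\cite{FMTT18}. Taking $A=0$ and linear losses shows that $V_k$ cannot exceed this sum.

Our couplings control the total cost of the shifts along each path, rather than the cost of each step. We therefore use the following form of fully adaptive composition (cf.~\cite{FZ21}).

\begin{lemma}[Adaptive Shifts]\label{lem:shift}
Let $N_t'=N_t+\xi_t$, where $\xi_t$ is a measurable function of $N_1,\dots,N_{t-1}$. Suppose that on every path, $\sum_t\|\xi_t\|^2/\sigma_t^2\le\mu^2$ and $F(N)=F'(N')$, for measurable maps $F,F'$. Then $\Dz(F(N)\|F'(N))\le\mu^2/2$.
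\end{lemma}
\begin{proof}
The triangular map $N\mapsto N'$ is invertible, so $\xi_t$ can be written as a function of $N'_1,\dots,N'_{t-1}$. Using these functions, define
\[
L_\alpha(w):=\exp\sum_t\frac{\alpha\ip{\xi_t(w_{<t})}{w_t}-\alpha^2\|\xi_t(w_{<t})\|^2/2}{\sigma_t^2}.
\]
The law of $N'$ has density $L_1$ with respect to the law of $N$. Integrating out $N_T,\dots,N_1$ in turn gives $\E L_\alpha(N)=1$. Since $L_1^\alpha\le L_\alpha e^{\alpha(\alpha-1)\mu^2/2}$, we get $\mathsf D_\alpha(N'\|N)\le\alpha\mu^2/2$. Now apply $F'$ to both arguments.
\end{proof}

\section{Achieving Privacy Amplification for Arbitrary Constraints}\label{sec:upper}

The general bound is stated in terms of numbers $Z_t$. One may think of $Z_t$ as the usable part of the noise variance that is added after iteration $t$.

\begin{definition}[Variance Budget]
Positive numbers $Z_0,\dots,Z_{T-1}$ form a \emph{budget} for a schedule if
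\begin{align}
(Z_{t-1}-Z_t)_++\kappa_t^2\Big(\frac{Z_{t-1}}{\kappa_{t-1}}-\frac{Z_t}{\kappa_t}\Big)_+&\le\sigma_t^2 &&(1\le t<T),\tag{B1}\label{B1}\\
\frac{Z_{t-1}}{\theta_{t-1}}&\le\frac{Z_t}{\theta_t}&&(1\le t<T),\tag{B2}\label{B2}\\
Z_{T-1}\Big(1+\frac{\kappa_T^2}{\kappa_{T-1}}+\frac{\kappa_T\theta_T}{\theta_{T-1}}\Big)&\le\sigma_T^2.\tag{B3}\label{B3}
\end{align}
\end{definition}

\begin{theorem}[Privacy Amplification for Arbitrary Constraints]\label{th:upper}
Let $(Z_t)$ be a budget.
\begin{itemize}
\item[(a)] Every user $k$ has $V_k\ge Z_{k-1}$.
\item[(b)] If two runs start from arbitrary states and $f_t\sim_{\Delta_t}f_t'$ for all $t$, then
\[
\sqrt{2\,\Dz(x_T\|x'_T)}\le\frac{\|(\delta x_0,\delta v_0,\delta\lambda_0)\|_0}{\sqrt{Z_0}}
+\Big(\sum_{t=1}^T\frac{\eta_t^2\Delta_t^2}{\sigma_t^2}\Big)^{1/2}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}[Constant Step Size and Noise]\label{cor:power}
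Let $\eta_t=\eta$, $\sigma_t=\sigma$ and $\beta_t=\beta/\max\{T-t,1\}^p$, where $0\le p\le1$. If two runs differ only in $f_k\sim_\Delta f'_k$, then
\[
\Dz(x_T\|x_T')\le\frac{1+3\eta\beta M^2}{(T-k+1)^p}\cdot\frac{\eta^2\Delta^2}{2\sigma^2}.
\]
\end{corollary}
\begin{proof}
Use the same formulas for $\eta_0,\beta_0$. Put $\kappa:=\eta\beta M^2$ and $Z_t:=(T-t)^p\sigma^2/(1+3\kappa)$. Then \eqref{B2} is an equality. In units of $\sigma^2/(1+3\kappa)$ and with $j=T-t\ge1$, the left side of \eqref{B1} is
\[
(j+1)^p-j^p+\kappa\big((1+1/j)^{2p}-1\big)\le1+3\kappa,
\]
and that of \eqref{B3} is $1+2\kappa$.
\end{proof}

\begin{remark}[Placement of the Noise]
In~\cite{CXZ23}, $\X=\R^n$ and the noise is added after the $x$-update. This amounts to replacing $N_t$ in $u_t$ by $(\I+\eta_t\beta_tA^\top A)N_t$, whose covariance dominates $\sigma_t^2\I$. That vector is distributed as $N_t$ plus an independent Gaussian. Conditioning on the latter adds the same linear function to $f_t$ and $f_t'$. Hence Theorem~\ref{th:upper} holds for that variant too.
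\end{remark}

\subsection{Achieving Non-expansion for Each Set of Parameters}

\begin{lemma}[Non-expansion]\label{lem:nonexp}
For any two inputs $(u_t,v_{t-1},\lambda_{t-1})$ to the updates of $x$, $y$ and $\lambda$,
\[
\|(\delta x_t,\delta v_t,\delta\lambda_t)\|_t\le\|(\delta u_t,\delta v_{t-1},\delta\lambda_{t-1})\|_t.
\]
\end{lemma}
\begin{proof}
Apply the inequality in \eqref{eq:opt} to each run, with $z$ the output of the other run, and add. This gives
\[
\|\delta x_t\|^2-\|\delta u_t\|^2\le2\ip{\delta x_t-\delta u_t}{\delta x_t}\le2\eta_t\ip{\delta\widehat\lambda_t}{A\delta x_t}.
\]
Monotonicity of $\partial g$ gives $\ip{\delta\lambda_t}{\delta v_t}\le0$. So Fact~\ref{fact:id}, applied to the differences with $a=A\delta x_t$, bounds the right side by
$\theta_t(\|\delta\lambda_{t-1}\|^2-\|\delta\lambda_t\|^2)+\eta_t\beta_t(\|\delta v_{t-1}\|^2-\|\delta v_t\|^2)$.
\end{proof}

In particular, the new state is a continuous function of the input and does not depend on which minimizer $y_t$ is selected.

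\subsection{Paying for One Shift with a Potential}

For $t<T$ define the potential $\Phi_t:=\|(\delta x_t,\delta v_t,\delta\lambda_t)\|_t^2/Z_t$, and put $\Phi_T:=0$.

\begin{lemma}[One Shift]\label{lem:one}
Fix $1\le t\le T$, two states at time $t-1$, and $q\in\R^n$. Let
\[
\Psi:=\|(q,\delta v_{t-1},\delta\lambda_{t-1})\|_{t-1}^2/Z_{t-1}.
\]
There is a vector $a$, depending linearly on $(q,\delta v_{t-1},\delta\lambda_{t-1})$, such that $\delta u_t=q-a$ implies
\[
\|a\|^2/\sigma_t^2+\Phi_t\le\Psi,
\]
and also $x_T=x'_T$ if $t=T$.
\end{lemma}
\begin{proof}
\emph{Case $t<T$.} Put $Y_t:=Z_t/(\eta_t\beta_t)$ and
\[
\gamma_1:=(1-Z_t/Z_{t-1})_+,\qquad\gamma_2:=(1-Y_t/Y_{t-1})_+,\qquad
a:=\gamma_1q+\gamma_2\eta_t\beta_tA^\top\delta v_{t-1}.
\]
The primed run has $u'_t=u_t-q+a$. By Fact~\ref{fact:dep}, its new state does not change if we replace $u'_t$ by $u_t-(1-\gamma_1)q$ and $v'_{t-1}$ by $v'_{t-1}+\gamma_2\delta v_{t-1}$. After this replacement, Lemma~\ref{lem:nonexp} gives
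\[
\Phi_t\le\frac{(1-\gamma_1)^2\|q\|^2}{Z_t}+\frac{(1-\gamma_2)^2\|\delta v_{t-1}\|^2}{Y_t}+\frac{\theta_t\|\delta\lambda_{t-1}\|^2}{Z_t}.
\]
We have $(1-\gamma_1)Z_{t-1}\le Z_t$ and $(1-\gamma_2)Y_{t-1}\le Y_t$. Using these for the first two terms and \eqref{B2} for the third,
\[
\Psi-\Phi_t\ge\frac{\gamma_1\|q\|^2}{Z_{t-1}}+\frac{\gamma_2\|\delta v_{t-1}\|^2}{Y_{t-1}}.
\]
The Cauchy--Schwarz inequality now yields
\[
\|a\|^2\le\big(\gamma_1Z_{t-1}+\eta_t^2\beta_t^2M^2\gamma_2Y_{t-1}\big)(\Psi-\Phi_t).
\]
The first factor is exactly the left side of \eqref{B1}.

\emph{Case $t=T$.} Take $a:=q+\eta_TA^\top(\beta_T\delta v_{T-1}+\delta\lambda_{T-1})$. Then $x_T=x_T'$ by Fact~\ref{fact:dep}. By Cauchy--Schwarz,
\[
\|a\|^2\le\Big(1+\frac{\eta_T^2\beta_T^2M^2}{\eta_{T-1}\beta_{T-1}}+\frac{\eta_T^2M^2}{\theta_{T-1}}\Big)Z_{T-1}\Psi,
\]
which is at most $\sigma_T^2\Psi$ by \eqref{B3}.
\end{proof}

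\subsection{Combining the Shifts}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We build the primed run step by step. Split $\varphi_t(x_{t-1})-\varphi'_t(x'_{t-1})=q_t+e_t$, with $e_t$ specified below. Let $a_t$ and $\Psi_t$ be given by Lemma~\ref{lem:one} for $q=q_t$. Give the primed run the noise $N_t'=N_t+a_t+e_t$. This shift depends only on earlier noise, and $\delta u_t=q_t-a_t$. Therefore $x_T=x_T'$ on every path, and $\|a_t\|^2/\sigma_t^2\le\Psi_t-\Phi_t$.

(a) Take $e_t=0$ throughout. The runs agree before iteration $k$, so $a_t=0$ for $t<k$ and $\Psi_k\le\eta_k^2\Delta^2/Z_{k-1}$. For $t>k$ we have $\|q_t\|\le\|\delta x_{t-1}\|$, and so $\Psi_t\le\Phi_{t-1}$. Telescoping gives $\sum_t\|a_t\|^2/\sigma_t^2\le\eta_k^2\Delta^2/Z_{k-1}$. Apply Lemma~\ref{lem:shift}.

(b) Take $e_t=\varphi_t(x_{t-1})-\varphi_t'(x_{t-1})$, so that $\|e_t\|\le\eta_t\Delta_t$. Now $\Psi_t\le\Phi_{t-1}$ for all $t$, and hence $\sum_t\|a_t\|^2/\sigma_t^2\le\Phi_0$. Apply the triangle inequality and Lemma~\ref{lem:shift}.
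\end{proof}

\begin{remark}[Releasing the Whole State]\label{rem:dual}
Suppose that after computing $x_T$ we add $\mathcal N(0,(Z_{T-1}/\theta_{T-1})\I_m)$ to $\lambda_{T-1}$ and then finish the iteration. Shifting this noise by $\delta\lambda_{T-1}$ makes the two final states equal and costs at most $\Phi_{T-1}$. So $(x_T,v_T,\lambda_T)$ can be released with twice the bound of part~(a).
\end{remark}

\section{The Exact Privacy Loss of a Schedule}\label{sec:law}

We now show that condition \eqref{B2} reflects the true behavior of the algorithm.

\begin{theorem}[Power-Law Penalties]\label{th:power}
Fix $\eta,\beta,M>0$ and $p\in[0,1]$. The schedule of Corollary~\ref{cor:power} has $V_1=\Theta(T^p)\,\sigma^2$ as $T\to\infty$.
\end{theorem}

To obtain exact constants, we consider schedules that discretize fixed profiles.

\begin{definition}[Regular Family]
Let $\eta(\cdot),\beta(\cdot),\sigma(\cdot)$ be positive $C^1$ functions on $[0,1)$, with $\sigma$ continuous up to $1$. A family of schedules indexed by $T$ is \emph{regular} if
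\[
\eta_t=\bar\eta_T\,\eta(t/T),\qquad\beta_t=\bar\beta_T\,\beta(t/T),\qquad\sigma_t^2=\sigma(t/T)^2/T\qquad(t<T),
\]
where $T^2\bar\eta_T\bar\beta_T\to\infty$, and if $\sigma_T^2\to z$ for some $z\ge0$. We write
\[
\theta(s):=\eta(s)/\beta(s),\qquad S(s):=z+\int_s^1\sigma^2 .
\]
\end{definition}

The factor $1/T$ only fixes the unit of variance. The number $z$ allows for a larger noise in the last iteration. The function $S$ is the limiting effective variance of SGD.

\begin{theorem}[Exact Law]\label{th:law}
Consider a regular family, and users $k=k(T)$ with $k/T\to s\in[0,1)$.
\begin{itemize}
\item[(a)] For every $b\in(s,1)$, we have $\limsup_TV_k\le S(b)\theta(s)/\theta(b)$. In particular, ADMM can match SGD for all $s$ only if $S\beta/\eta$ is nondecreasing.
\item[(b)] Suppose that the three profiles are positive and $C^1$ on $[0,1]$, that the formulas for $\eta_t,\beta_t$ also hold at $t=T$, and that $\bar\eta_T\bar\beta_T\to0$. Then $V_k\to Z(s)$, where $Z$ is the unique solution of
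\begin{equation}\label{eq:ode}
-Z'=\min\big\{\sigma^2,\ Z\cdot(\log(\beta/\eta))'\big\},\qquad Z(1)=z.
\end{equation}
\end{itemize}
\end{theorem}

For example, if $\beta/\eta$ is constant then $Z\equiv z$, so the noise before the last iteration contributes nothing at this scale. This covers $\eta_t=T^{-1/2}$ with a fixed penalty, the parameters used for utility in~\cite{CXZ23}.

\subsection{Reducing to a Linear Recursion}

Let $n=1$, $\X=\R$ and $A=a\,(1,\zeta)^\top$, with $0<\zeta\le1$ and $0<a\le M/\sqrt2$. Let $\Pi^\circ:=\operatorname{diag}(0,1)$. For any choice of $\Pi_t\in\{0,\Pi^\circ,\I\}$ and $\chi_t\in\{0,1\}$, consider the following recursion, started at zero:
\begin{equation}\label{eq:lin}
\begin{gathered}
x_t=\frac{\chi_tx_{t-1}+N_t+d\,\mathbf 1[t=k]+\eta_tA^\top(\beta_tv_{t-1}+\lambda_{t-1})}{1+\eta_t\beta_t\|A\|^2},\\
v_t=(\I-\Pi_t)(Ax_t-\lambda_{t-1}/\beta_t),\qquad\lambda_t=\Pi_t(\lambda_{t-1}-\beta_tAx_t).
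\end{gathered}
\end{equation}

\begin{lemma}[Every Mode Sequence Is Realizable]\label{lem:real}
If $x_T$ is the output of \eqref{eq:lin} with $d=1$, then $V_k\le\Var(x_T)/(\E x_T)^2$.
\end{lemma}
\begin{proof}
For $R>0$ take $B=\I$, $c=(aR,0)^\top$, and let $g$ be the indicator function of $\R^2_{\ge0}$. This encodes the two constraints $x\le R$ and $x\le0$. Start from the zero state and use the losses
\[
f_t(x)=(1-\chi_t)\,x^2/(2\eta_t)+R\mu_tx .
\]
With $\psi_t:=\lambda_{t-1}-\beta_t(Ax_t-c)$, the updates are $y_t=\max\{0,\psi_t\}/\beta_t$ and $\lambda_t=\min\{0,\psi_t\}$, coordinatewise. Say that iteration $t$ has \emph{mode} $\Pi$ if no coordinate of $\psi_t$ vanishes and $\Pi$ projects onto the negative coordinates.

First let $R=1$ and switch off the noise. If $\lambda_{t-1}^{(2)}/\zeta\le\lambda_{t-1}^{(1)}$, then $\psi_t^{(2)}/\zeta<\psi^{(1)}_t$ for every value of $x_t$, and hence $\lambda_t^{(2)}/\zeta\le\lambda_t^{(1)}$. By induction this holds for all $t$. Both coordinates of $\psi_t$ decrease strictly in $x_t$, so as $x_t$ increases we pass through the modes $0$, $\Pi^\circ$ and $\I$. Since $x_t$ is a nonconstant affine function of $\mu_t$, we can choose $\mu_1,\mu_2,\dots$ in turn so that iteration $t$ has mode $\Pi_t$. For general $R$, the noiseless trajectory is $R$ times this one.

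Now restore the noise, and let $f'_k(x):=f_k(x)-\Delta x$. While the modes are unchanged, the deviation from the noiseless trajectory obeys \eqref{eq:lin}, with $d=0$ in one run and $d=\eta_k\Delta$ in the other. The solution of \eqref{eq:lin} does not depend on $R$, whereas the coordinates of the noiseless $\psi_t$ are nonzero multiples of $R$. So for fixed $T$, the probability that some mode changes tends to $0$ as $R\to\infty$.

After a common translation, the two outputs therefore converge in law to the Gaussians given by \eqref{eq:lin}. The Kullback--Leibler divergence is lower semicontinuous and at most $\Dz$. Hence the $\liminf$ of $\Dz$ as $R\to\infty$ is at least $\eta_k^2\Delta^2(\E x_T)^2/(2\Var x_T)$.
\end{proof}

\subsection{Storing a Signal in the Dual Variable}\label{sec:store}

\begin{lemma}[Switching between Primal and Dual]\label{lem:switch}
Consider a regular family with $k/T\to s_0$, and fix $s_0<s_1<\dots<s_J<1$. Label each interval $[s_{j-1},s_j]$ as primal or dual. Put $W_J:=S(s_J)$ and
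\[
W_{j-1}:=\begin{cases}W_j+\int_{s_{j-1}}^{s_j}\sigma^2&\text{for a primal interval,}\\[2pt]
W_j\,\theta(s_{j-1})/\theta(s_j)&\text{for a dual interval.}\end{cases}
\]
Then $\limsup_TV_k\le W_0$.
\end{lemma}
\begin{proof}
We choose modes in \eqref{eq:lin} with $d=1$. Fix $\zeta$. Choose $a=a(T)\le M/\sqrt2$ so that $\varrho:=a(\bar\eta_T\bar\beta_T)^{1/2}$ satisfies $\varrho\to0$ and $T\varrho\to\infty$. Let $t_0:=k$ and $t_j:=\lfloor s_jT\rfloor$ for $j\ge1$. Unless stated otherwise, $\chi_t=1$.

\head{Normalized Coordinates.} Write states as $(x,\tilde v,\tilde\lambda)$, where $\tilde v_t=\sqrt{\eta_t\beta_t}\,v_t$ and $\tilde\lambda_t=\sqrt{\theta_t}\,\lambda_t$. Put $K_t:=\sqrt{\eta_t\beta_t}A$. For $t\le t_J+2$ we have $\|K_t\|=\Theta(\varrho)$. In this range, a step multiplies $\tilde v$ and $\tilde\lambda$ by factors $1+O(1/T)$, to account for the new parameters, and then applies
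\begin{equation}\label{eq:norm}
x^+=\frac{\chi x+N+K^\top(\tilde v+\tilde\lambda)}{1+\|K\|^2},\qquad
\tilde v^+=(\I-\Pi)(Kx^+-\tilde\lambda),\qquad\tilde\lambda^+=\Pi(\tilde\lambda-Kx^+).
\end{equation}
At step $k$ the input $d$ is added to $N$.

For $N=0$, the map \eqref{eq:norm} is non-expansive. This is Lemma~\ref{lem:nonexp} with $B=\I$, $c=0$ and $g$ the indicator of $\ker\Pi$. So all products of consecutive noiseless steps have norm bounded by a constant independent of $T$ and $\zeta$. Consequently, an error in the state grows by at most this constant. The noise of any block of steps contributes $O(1)$ in $L^2$, and the noise of a block of $o(T)$ steps contributes $o(1)$.

Write $\approx$ for equality up to $O(\zeta)+o(1)$ in $L^2$, where the constant in $O(\zeta)$ is independent of $\zeta$. We claim that the state at time $t_j$ can be made $\approx(U_j,0,0)$, where $U_0:=1$ and
\[
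U_j:=\begin{cases}U_{j-1}+\sum_{t_{j-1}<t\le t_j}N_t&\text{for a primal interval,}\\[2pt]
-r_jU_{j-1},\quad r_j:=\sqrt{\theta(s_j)/\theta(s_{j-1})},&\text{for a dual interval.}\end{cases}
\]
For $j=0$, take $\chi_t=0$ and $\Pi_t=0$ for all $t\le k$.

\head{Primal Intervals.} Use mode $0$. For any parameters, this mode preserves the relations $v=Ax$ and $\lambda=0$, and under these relations
\begin{equation}\label{eq:walk}
x_t=x_{t-1}+N_t/(1+\|K_t\|^2).
\end{equation}
The state $(U_{j-1},0,0)$ is within $o(1)$ of a state that satisfies the relations. The claim follows.

\head{A Quarter Turn.} Mode $\Pi^\circ$ preserves the plane $\{\lambda^{(1)}=0,\ v^{(2)}=0,\ v^{(1)}=ax\}$, on which $\tilde v=O(\varrho)\,x$. Let $\omega_t=\Theta(\zeta\varrho)$ be the second coordinate of $K_t$. On this plane, the noiseless map \eqref{eq:norm} is
\[
x^+=x+\frac{\omega_t\tilde\lambda^{(2)}-\omega_t^2x}{1+\|K_t\|^2},\qquad
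\tilde\lambda^{(2)+}=\tilde\lambda^{(2)}-\omega_tx^+ .
\]
Thus a full step rotates $(x,\tilde\lambda^{(2)})$ clockwise by the angle $\omega_t$, up to a matrix of norm $O(\omega_t\varrho+1/T)$. A block with $\sum\omega_t=\pi/2+o(1)$ has $O(1/(\zeta\varrho))=o(T)$ steps, so these errors sum to $o(1)$. Up to $o(1)$, such a block maps
\[
(x,\,0,\,(0,w))\longmapsto(w,\,0,\,(0,-x)).
\]

\head{Dual Intervals.} We proceed in three phases.
\begin{itemize}
\item \emph{Write.} A quarter turn takes $(U_{j-1},0,0)$ to $(0,0,(0,-U_{j-1}))\approx(0,0,U_{j-1}(\zeta,-1))$.

\item \emph{Hold.} Use mode $\I$ for all but $o(T)$ steps of the interval, with $\chi_t=0$ in the last of them. The approximating state has $A^\top\lambda=0$. Without noise it therefore keeps $x=0$, $v=0$ and a constant $\lambda$, so that $\tilde\lambda$ is multiplied by $r_j+o(1)$.

The noise of this phase adds a state of $L^2$-norm $O(1)$ with $v=0$ and $\lambda$ parallel to $A$. Its coordinate $\tilde\lambda^{(2)}$ is thus $O(\zeta)$. Its coordinate $x$ is $o(1)$, because $\chi_t=0$ in the last step. So the phase ends at $\approx(0,0,(Q,-r_jU_{j-1}))$ for some $Q$ of $L^2$-norm $O(1)$.

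\item \emph{Read.} Take two steps in mode $\Pi^\circ$. Up to $o(1)$, they act as
\[
(0,0,(Q,w))\mapsto(0,(-Q,0),(0,w))\mapsto(0,0,(0,w)).
\]
A quarter turn that ends at time $t_j$ then gives $\approx(-r_jU_{j-1},0,0)$.
\end{itemize}
This proves the claim.

\head{The Output.} After time $t_J$ use mode $0$. Two steps later, $x\approx U_J$ and the relations $v=Ax$, $\lambda=0$ hold exactly. From then on \eqref{eq:walk} applies, regardless of how the parameters behave near the end. Therefore
\[
\E x_T=\E U_J+O(\zeta)+o(1),\qquad\Var x_T\le\Var U_J+W_J+O(\zeta)+o(1).
\]
By the two recursions, $(\Var U_j+W_j)/(\E U_j)^2$ is independent of $j$ up to $o(1)$. It equals $W_0$ for $j=0$. Also, $\E U_J$ is a nonzero number independent of $T$ and $\zeta$. Apply Lemma~\ref{lem:real}, let $T\to\infty$, and then let $\zeta\to0$.
\end{proof}

\subsection{Combining the Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{th:law}]
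Part (a) is Lemma~\ref{lem:switch} with one dual interval.

For (b), put $r:=(\log(\beta/\eta))'=-\theta'/\theta$. The right side of \eqref{eq:ode} is uniformly Lipschitz in $Z$, so there is a unique $C^1$ solution.

Divide $[s,1]$ into intervals of length $h$ and let $s_J=1-h$, so that $W_J=Z(s_J)+O(h)$. Going backwards, give each interval the label that makes $W_{j-1}$ smaller. Then $0\le W_j\le S(0)$, and
\[
W_{j-1}=W_j+h\min\{\sigma(s_j)^2,\ r(s_j)W_j\}+o(h)
\]
uniformly in $j$. This is Euler's scheme for \eqref{eq:ode}, so $W_0\to Z(s)$ as $h\to0$. Lemma~\ref{lem:switch} gives $\limsup V_k\le Z(s)$.

If $z=0$, then $Z\equiv0$ and we are done. If $z>0$, then $Z>0$ by uniqueness. Fix $\zeta\in(0,1)$ and put $Z_t:=(1-\zeta)Z(t/T)$. We check that this is a budget for large $T$.
\begin{itemize}
\item Since $-Z'\le\sigma^2$, the first term of \eqref{B1} is at most $(1-\zeta+o(1))\sigma_t^2$. Since $Z/(\eta\beta)$ is Lipschitz, the second is $O(\bar\eta_T\bar\beta_T/T)=o(\sigma_t^2)$. Both estimates are uniform in $t$.
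\item Condition \eqref{B2} holds because $(Z/\theta)'=(Z'+rZ)/\theta\ge0$.
\item The left side of \eqref{B3} tends to $(1-\zeta)z$, and its right side to $z$.
\end{itemize}
Theorem~\ref{th:upper} gives $\liminf V_k\ge(1-\zeta)Z(s)$. Let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Corollary~\ref{cor:power} gives $V_1=\Omega(T^p)\sigma^2$. For the converse, use \eqref{eq:lin} with $k=1$, $d=1$, $\zeta=1$ and $a=M/\sqrt2$. We track $Y:=\eta a(\lambda^{(2)}-\lambda^{(1)})$.

If $p=0$, take one step in mode $\Pi^\circ$. If $p>0$, take one step in mode $0$ and then a quarter turn. The analysis of the quarter turn in Section~\ref{sec:store} applies with $\varrho=\Theta(T^{-p/2})$, and the turn takes $O(T^{p/2})$ steps. Afterwards $\lambda^{(1)}=0$, while $\tilde\lambda^{(2)}$ has mean $-1+o(1)$ and variance $O(T^{p/2})\sigma^2$. Moreover, $Y=a\sqrt{\eta\beta_t}\,\tilde\lambda^{(2)}$. In both cases we obtain
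\[
|\E Y|=\Theta(T^{-p/2}),\qquad\Var Y=O(\sigma^2).
\]
Use mode $\I$ through step $T-2$, which leaves $Y$ unchanged. Then use mode $\Pi^\circ$ in step $T-1$, and set $\chi_T=0$. Because $\beta_{T-1}=\beta_T=\beta$, we get $\eta A^\top(\beta v_{T-1}+\lambda_{T-1})=Y$. Hence
\[
x_T=(N_T+Y)/(1+\eta\beta M^2),
\]
and Lemma~\ref{lem:real} gives $V_1=O(T^p)\sigma^2$.
\end{proof}

\section{Privacy and Utility Trade-off for the Last Iterate}\label{sec:utility}

We now minimize $P(x):=\f(x)+g(Ax)$ over $\X$, where $g$ is convex and $\Lambda$-Lipschitz on $\R^m$. Thus $B=-\I$, $c=0$ and $v=y$. By \eqref{eq:opt}, $-\lambda_t\in\partial g(v_t)$, so $\|\lambda_t\|\le\Lambda$. We start from $v_0=Ax_0$ and $\lambda_0=0$, and fix any $x^*\in\X$ with $\|x_0-x^*\|\le D$.

\head{User Model.} All losses are convex and $\nu$-smooth, with $\|\nabla f\|\le G$ on $\X$. Any two of them are neighbors with $\Delta=2G$. For utility only, the $f_t$ are independent samples with mean $\f$.

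\head{Schedules.} For $0\le t\le T$, let $\tau_t:=T-t+1$. For a parameter $0<\eta\le1/\nu$, define
\[
\eta_t:=\eta\,\frac{\tau_t(\tau_t+1)}{T(T+1)},\qquad w_t:=\frac3{\tau_t+2},\qquad\beta_t:=\frac{\kappa_t}{\eta_tM^2}.
\]
The \emph{central} schedule has $\kappa_t=1$ and $\sigma_t^2=38G^2\eta_t^2/(\epsilon\tau_t)$. The \emph{local} schedule has $\kappa_t=w_t$ and $\sigma_t^2=2G^2\eta_t^2/\epsilon$.

\begin{theorem}[Privacy and Utility of $x_T$]\label{th:utility}
The following hold for a suitable $\eta$, which depends only on the parameters in the bounds.
\begin{itemize}
\item[(a)] Under the central schedule, every user has $\Dz(x_T\|x_T')\le\epsilon$, and
\[
\E P(x_T)-P(x^*)=O\Big(\frac{GD}{\sqrt T}+\frac{GD\sqrt n}{T\sqrt\epsilon}+\frac{\Lambda MD+\nu D^2}{T}\Big).
\]
\item[(b)] Under the local schedule, every user has local privacy loss at most $\epsilon$. User $k$ has $\Dz(x_T\|x'_T)\le87\epsilon/(T-k+1)$, and
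\[
\E P(x_T)-P(x^*)=O\Big(\frac{D\,(G+G\sqrt{n/\epsilon}+\Lambda M)}{\sqrt T}+\frac{\nu D^2}T\Big).
\]
\end{itemize}
\end{theorem}

The first two terms in (a) are the known optimal rate for the problem without a regularizer~\cite{BFTT19,FKT20}. In (b), the last iterate has the $T^{-1/2}$ rate that~\cite{CXZ23} proves for the average.

\begin{lemma}[Last-Iterate Error]\label{lem:last}
For both schedules,
\[
\E P(x_T)-P(x^*)\le\frac{3D^2}{\eta T}+\sum_{t=1}^Tw_t\Big(2\eta_tG^2+\frac{n\sigma_t^2}{\eta_t}+\frac{20\Lambda^2w_t}{\beta_t}\Big).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau_t$, $H_t:=\eta_t/w_t$ and $b_t:=w_t/\beta_t$. The ratio $b_t/b_{t-1}$ equals $\tau(\tau+3)/(\tau+2)^2$ for the central schedule and $\tau/(\tau+2)$ for the local one. Thus, for both,
\begin{equation}\label{eq:ratios}
\max\{1-w_t,\tfrac13\}\le\frac{b_t}{b_{t-1}}\le1,\qquad
\frac{H_{t+1}}{H_t}=1-w_t=\frac{\tau-1}{\tau+2},\qquad
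\frac{\kappa_{t+1}}{\kappa_t}\le\frac{\tau+2}{\tau+1},
\end{equation}
where the last two relations are for $t<T$.

Let $e_t:=\f(x_t)+g(v_t)-P(x^*)$. Define running averages by $(z_0,\bar v_0,\bar e_0):=(x^*,Ax^*,0)$ and
\[
(z_t,\bar v_t,\bar e_t):=(1-w_t)(z_{t-1},\bar v_{t-1},\bar e_{t-1})+w_t(x_t,v_t,e_t).
\]
Since $w_T=1$, we have $\bar e_T=e_T$.

\head{One Iteration.} Let $z=z_{t-1}$, $d=x_t-x_{t-1}$ and $\widehat g=(x_{t-1}-u_t)/\eta_t$. Given the past, $\widehat g$ has mean $\nabla\f(x_{t-1})$ and second moment at most $G^2+n\sigma_t^2/\eta_t^2$. By convexity and the Lipschitz bound,
\[
\E[\f(x_t)-\f(z)]\le\E\big[G\|d\|+\ip{\widehat g}{x_{t-1}-z}\big]\le\E\big[(G+\|\widehat g\|)\|d\|+\ip{\widehat g}{x_t-z}\big].
\]
From \eqref{eq:opt},
\begin{align*}
\ip{\widehat g}{x_t-z}&\le\ip{\widehat\lambda_t}{A(x_t-z)}+\frac{\|x_{t-1}-z\|^2-\|x_t-z\|^2-\|d\|^2}{2\eta_t},\\
g(v_t)-g(Az)&\le-\ip{\lambda_t}{v_t-Az}.
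\end{align*}
Add these inequalities. Apply Fact~\ref{fact:id} with $(a,v,v^-)=(Ax_t-Az,\ v_t-Az,\ v_{t-1}-Az)$, and use $(G+\|\widehat g\|)\|d\|-\|d\|^2/(2\eta_t)\le\eta_t(G^2+\|\widehat g\|^2)$. The result is
\begin{equation}\label{eq:step}
\E[\f(x_t)+g(v_t)-P(z_{t-1})]\le\E\Big[\frac{R_t-R_t^+}{2\eta_t}+\frac{\|\lambda_{t-1}\|^2-\|\lambda_t\|^2}{2\beta_t}\Big]+2\eta_tG^2+\frac{n\sigma_t^2}{\eta_t},
\end{equation}
where
\begin{align*}
R_t&:=\|x_{t-1}-z_{t-1}\|^2+\eta_t\beta_t\|v_{t-1}-Az_{t-1}\|^2,\\
R_t^+&:=\|x_t-z_{t-1}\|^2+\eta_t\beta_t\|v_t-Az_{t-1}\|^2 .
\end{align*}

\head{Moving the Comparison Point.} Let $t<T$, so that $\tau\ge2$. The residual $r_t:=Ax_t-v_t=(\lambda_{t-1}-\lambda_t)/\beta_t$ has norm at most $2\Lambda/\beta_t$. We have
\[
x_t-z_t=(1-w_t)(x_t-z_{t-1}),\qquad v_t-Az_t=(1-w_t)(v_t-Az_{t-1})-w_tr_t.
\]
By Cauchy--Schwarz,
\[
\|v_t-Az_t\|^2\le\frac{\tau+1}{\tau-1}(1-w_t)^2\|v_t-Az_{t-1}\|^2+\frac{\tau+1}2w_t^2\|r_t\|^2 .
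\]
By \eqref{eq:ratios}, $\eta_{t+1}\beta_{t+1}/H_{t+1}\le\frac{(\tau+2)^2}{(\tau+1)(\tau-1)}\,\eta_t\beta_t/H_t$. Combining these facts,
\begin{equation}\label{eq:move}
\frac{R_{t+1}}{H_{t+1}}\le\frac{R_t^+}{H_t}+\frac{18\Lambda^2b_t}{\tau-1}\le\frac{R_t^+}{H_t}+24\Lambda^2w_tb_t .
\end{equation}

\head{The Averaged Residual.} Let $\bar r_t:=Az_t-\bar v_t$. Then
\[
\bar r_t+b_t\lambda_t=(1-w_t)(\bar r_{t-1}+b_{t-1}\lambda_{t-1})+\big(b_t-(1-w_t)b_{t-1}\big)\lambda_{t-1}.
\]
The last coefficient is nonnegative by \eqref{eq:ratios}, so induction gives $\|\bar r_t+b_t\lambda_t\|\le b_t\Lambda$. Hence $\|\bar r_{t-1}\|\le2b_{t-1}\Lambda\le6b_t\Lambda$. By convexity and the Lipschitz bound on $g$,
\[
P(z_{t-1})-P(x^*)\le\bar e_{t-1}+6\Lambda^2b_t.
\]

\head{Summation.} The last inequality gives
\[
\bar e_t-\bar e_{t-1}=w_t(e_t-\bar e_{t-1})\le w_t\big(\f(x_t)+g(v_t)-P(z_{t-1})\big)+6\Lambda^2w_tb_t .
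\]
Take expectations, insert \eqref{eq:step} and sum over $t$. The dual terms $\sum_t\frac{b_t}2(\|\lambda_{t-1}\|^2-\|\lambda_t\|^2)$ sum to at most $0$, since $\lambda_0=0$ and $b_t$ is nonincreasing. By \eqref{eq:move}, the terms with $R$ sum to at most $R_1/(2H_1)+12\Lambda^2\sum_tw_tb_t$. Here $R_1\le2D^2$ and $H_1\ge\eta T/3$. Finally,
\[
P(x_T)-P(x^*)\le e_T+\Lambda\|r_T\|\le\bar e_T+2\Lambda^2w_Tb_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:utility}]
\emph{Privacy.} We use $\eta_{t-1}/\eta_t=1+2/\tau$ and $\theta_t=\eta_t^2M^2/\kappa_t$.

For (a), take $Z_t=C\eta_t^2$ with $C=2G^2/\epsilon$, so that $\sigma_t^2=19C\eta_t^2/\tau$. Then \eqref{B2} is an equality. The left side of \eqref{B1} is $2C\eta_t^2(4/\tau+4/\tau^2)\le\sigma_t^2$, and that of \eqref{B3} is $9C\eta_T^2(2+\frac19)=\sigma_T^2$.

For (b), take $Z_t=(\tau_t+2)\sigma_t^2/87$. Again \eqref{B2} is an equality. In units of $\sigma_t^2/87$ and for $\tau\ge2$, the left side of \eqref{B1} is at most
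\[
5+16/\tau+12/\tau^2+3(1+3/\tau)^2\le35.
\]
The left side of \eqref{B3} is $36(1+\frac43+\frac1{12})=87$ in these units. In both cases Theorem~\ref{th:upper}(a) gives the stated bound.

\emph{Utility.} Since $w_t\eta_t\le3\eta\tau_t/(T(T+1))$, we have $\sum_tw_t\eta_t\le3\eta/2$ and $\sum_tw_t\eta_t/\tau_t\le3\eta/T$. So Lemma~\ref{lem:last} bounds the errors in (a) and (b), respectively, by
\[
\frac{3D^2}{\eta T}+\eta\Big(3G^2+\frac{114nG^2}{\epsilon T}+\frac{180\Lambda^2M^2}T\Big)
\quad\text{and}\quad
\frac{3D^2}{\eta T}+\eta\Big(3G^2+\frac{3nG^2}\epsilon+30\Lambda^2M^2\Big).
\]
Minimize over $\eta\in(0,1/\nu]$.
\end{proof}

\head{Multiple Epochs.} The central step sizes and penalties can also serve as the closing phase of a longer run, in which a user may affect every iteration. The resulting bound has the form of the full-batch bound of Altschuler and Talwar~\cite{AT22} for gradient descent.

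\begin{corollary}[Privacy Independent of the Number of Epochs]\label{cor:epochs}
Let $\X$ have diameter $D$, let $\bar D:=2D+6\eta\Lambda M$, and let $T:=\lceil\bar D/(\eta\Delta)\rceil$. Run any number of iterations with penalty $1/(\eta M^2)$. Then continue for $T$ iterations with the central step sizes and penalties, and with $\sigma_t^2=\rho^2\eta_t^2T/\tau_t$ for some $\rho>0$. If $f_t\sim_\Delta f'_t$ in every iteration, then the final primal iterates satisfy
\[
\Dz(x_T\|x'_T)\le\frac{20\bar D\Delta}{\eta\rho^2}+\frac{\Delta^2}{\rho^2}.
\]
\end{corollary}
\begin{proof}
Index the closing phase by $1,\dots,T$, and choose $(\eta_0,\beta_0)=(\eta_1,\beta_1)$. As in the last proof, $Z_t=\rho^2T\eta_t^2/19$ is a budget. Any two states that can occur at time $0$ satisfy $\|\delta x_0\|\le D$, $\|\delta\lambda_0\|\le2\Lambda$ and $\|\delta v_0\|\le MD+4\Lambda/\beta_0$. Hence their distance in $\|\cdot\|_0$ is at most $\bar D$. For each such pair, Theorem~\ref{th:upper}(b) gives
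\[
\Dz(x_T\|x_T')\le\frac{19\bar D^2}{\rho^2\eta^2T}+\frac{\Delta^2T}{\rho^2}.
\]
The bound passes to random initial states, because $\exp((\alpha-1)\mathsf D_\alpha)$ is jointly convex. Substitute the value of $T$.
\end{proof}

\section{Potential Improvements}\label{sec:improve}

\begin{itemize}
\item \emph{Large penalties.} The exact law assumes $\eta_t\beta_t\to0$. When $\eta\beta M^2$ is of constant order, Theorem~\ref{th:power} gives the exponent but not the constant.
\item \emph{Bounded gradients.} The instances of Lemma~\ref{lem:real} steer the iterates with gradients that are large compared with the noise. This is allowed in the model of~\cite{CXZ23}. We have not determined whether slower penalty growth suffices when all gradients are small compared with the noise.
\item \emph{Hard constraints.} Theorem~\ref{th:upper} holds for every closed convex $g$, but Theorem~\ref{th:utility} needs a Lipschitz $g$. Hard constraints fit into it only through an exact penalty, which requires a bound on the optimal multiplier.
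\end{itemize}

\section{Conclusion}

For general linear constraints, later noise protects an earlier user of ADMM only as fast as the ratio of penalty to step size grows. When this growth keeps pace with the noise, ADMM has the amplification rate of SGD with no rank condition and no dual noise. For Lipschitz regularizers, the released iterate also attains the optimal statistical rate, up to an additive $O(1/T)$ term.

\end{document}
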